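# How much closed-loop experience can be rebuilt from one-step transitions? Sharp exponents for Hölder transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free Monte Carlo methods stitch off-policy one-step transitions into "broken trajectories". We determine how many trajectories, and of what length, can be produced from such data before they become distinguishable from real ones in total variation. We assume that the transition density lives on a cube, is bounded above and below, and is Hölder smooth with known parameters. The sample consists of $n$ independent transitions at fixed state-action pairs that evenly cover a neighbourhood of the domain. For all dimensions and smoothness orders, we give explicit exponents $\kappa<\kappa'$ such that, up to logarithmic factors, $p$ trajectories of length $T$ can be emulated if and only if $p\lesssim n^{\kappa}$ and $pT\lesssim n^{\kappa'}$. A stitching algorithm with an acceptance test reaches these limits against every agent, including agents that learn while they act. In the worst case over systems, initial states and constant policies, no other method and no other placement of the $n$ pairs does better.

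**Keywords:** reinforcement learning, model-free Monte Carlo, offline simulation, minimax rates

## 1 Introduction

Much of stochastic control presupposes that trajectories of the system can be generated at will. They are used to estimate returns and risks, to build confidence intervals, and to try out learning algorithms. Where experiments are expensive or dangerous, one has instead a sample of one-step transitions collected beforehand.

Fonteneau, Murphy, Wehenkel and Ernst (2010) proposed to rebuild trajectories from this sample by repeatedly appending the nearest unused transition. They bounded the bias and variance of the average return of these broken trajectories. Their model-free Monte Carlo (MFMC) algorithm, however, imitates a whole Monte Carlo sample, and not only its average. Their experiments show that the imitation deteriorates once too many trajectories are requested. They leave open how to choose that number, and how stitching compares with other techniques.

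In this paper, we ask for how long a sample can stand in for the system itself. We require that no test, even one that knows the true system, can tell the rebuilt experience from real experience. Every probabilistic guarantee for real trajectories then carries over to the rebuilt ones.

We answer this question up to logarithmic factors, for Hölder transition densities that are bounded above and below and for evenly spread samples of independent transitions. Let $d_x$ and $d_u$ be the dimensions of states and actions, and let $d=d_x+d_u$. If the density is Lipschitz in the state-action pair, then $p$ trajectories of length $T$ can be emulated exactly when
$$p\lesssim n^{2/(d+2)}\qquad\text{and}\qquad pT\lesssim n^{2/\max(d,\;d_u+2)}.$$
Up to smoothness two, stitching alone is optimal, and no model has to be estimated. Beyond smoothness two, a new obstacle appears. An estimator may give negative weights to transitions, whereas a generator of trajectories can do so only to a limited extent. Quantifying that extent yields two further exponents.

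Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and the two matching theorems, and Section 5 evaluates the exponents on examples. Complete proofs are in the Appendix.

## 2 Related Work

The closest work is that of Fonteneau et al. (2010, 2013), from which we take stitching and the rule that a transition is replayed at most once. McGregor et al. (2017) use MFMC as a surrogate simulator. Giegrich et al. (2023) prove consistency of a nearest-neighbour resampling estimator of the return. These papers do not bound the total variation error of the trajectories produced, or the performance of competing methods.

Exact replay of learning algorithms was developed for contextual bandits by Li et al. (2011) and for finite decision processes by Mandel et al. (2016). It relies on exact matches. Kruijswijk et al. (2019) allow approximate matches for continuous actions. Tang et al. (2022) formulate the trade-off between the fidelity and the length of an offline simulation, and study it experimentally. To our knowledge, the optimal trade-off has not been determined for continuous states and actions.

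Our criterion is a sequential form of the deficiency of Le Cam (1964), which also underlies sample amplification (Axelrod et al. (2020, 2022)). Outside control, Sen et al. (2017) analyze nearest-neighbour conditional resampling in total variation, and Cui & Liu (2025) study debiased conditional sampling.

Several ingredients of our proofs are classical. Local polynomial fits and two-point lower bounds are used as in Stone (1980). Simulating a coin of unknown bias is the Bernoulli factory problem (Keane & O'Brien (1994)), and Jacob & Thiery (2015) study the obstacle that nonnegativity poses to unbiased estimation. Products of estimates at different resolutions appear in Robins et al. (2008). Our main lower bound combines the test functions $1,z,|z|^2$ of Korovkin (1960) with the fingerprinting idea of correlating an output with a hidden parameter (Bun et al. (2014)).

## 3 Problem statement

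States lie in $[0,1]^{d_x}$ and actions in $[0,1]^{d_u}$, with $d_x,d_u\ge1$ and $d=d_x+d_u$. A state-action pair $z=(x,u)$ produces a random *outcome* $y\in\mathcal Y=[0,1]^k$ with density $q(y|z)$, where $k\ge d_x+1$. The first $d_x$ coordinates of $y$ are the next state and the last one is the reward. The distribution of the disturbances may thus depend on the state and the action.

The Hölder norm of order $s>0$ of a function is the largest of the sup norms of its partial derivatives of order at most $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder constants of those of order $\lceil s\rceil-1$. Fix $\beta,\gamma>0$ and $L\ge2$. The unknown $q$ belongs to the class $\mathcal Q$ of transition densities, defined for all $z\in\mathbb R^d$, such that:

- $1/L\le q\le L$;
- for each $y$, the function $q(y|\cdot)$ has Hölder norm of order $\beta$ at most $L$;
- for each $z$, the function $q(\cdot|z)$ has Hölder norm of order $\gamma$ at most $L$.

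Unlike the assumptions of Fonteneau et al. (2010), these exclude deterministic systems.

The sample is $\mathcal F_n=[(z^l,y^l)]_{l=1}^n$. The pairs $\mathcal P_n=[z^l]_{l=1}^n$ are fixed, and the outcomes $y^l\sim q(\cdot|z^l)$ are independent.

An *agent* runs $p$ trajectories of length $T$ from an initial state $x_0$. It chooses each action from everything it has observed so far, possibly at random. It may know $q$ and $\mathcal P_n$, but it has no direct access to the outcomes in $\mathcal F_n$. The *record* is the list of its $pT$ actions and outcomes.

An *emulator* is a randomized procedure that holds $\mathcal F_n$ and answers each of the agent's state-action pairs, called *queries*, with an outcome. It knows $\mathcal Q$, $p$ and $T$. We study
$$e_n(p,T)=\inf_{\text{emulator}}\ \sup_{q\in\mathcal Q,\ x_0,\ \text{agent}}\ \mathrm{TV}\big(\text{law of the emulated record},\ \text{law of the real record}\big).$$
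The first law includes the randomness of the outcomes in $\mathcal F_n$, as do the bias and variance of MFMC. The sample therefore replaces one experiment of $p$ trajectories, and is used up by it.

## 4 A model-free emulator of the system

Section 4.1 describes how outcomes are proposed, Section 4.2 how they are accepted or rejected, and Section 4.3 gives the analysis. The first query of a trajectory is a *start query*, and the others are *running queries*. The two kinds are served from disjoint parts of the sample, with different tuning. The tuning constants are specified in Appendix A.

### 4.1 Stitching with barycentric weights

Given a query $z$ and a radius $\delta$, consider the $2^d$ open axis-parallel cubes of side $\delta$ that have $z$ as a vertex. In each of them, pick the pair $z^l$ of an unused transition. No hyperplane separates $z$ from all these points, so there are weights $\lambda_l\ge0$ with $\sum\lambda_l=1$ and $\sum\lambda_lz^l=z$.

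Draw $l$ with probability $\lambda_l$, *propose* $y=y^l$, and mark this one transition as used. For a function $g$, write
$$\mathcal Ag=\sum_l\lambda_lg(z^l),\qquad \mathcal Lg=\mathcal Ag-g(z).$$
The proposal has density $q_+(y)=\mathcal Aq(y|\cdot)$. Since $\mathcal L$ vanishes on affine functions, its defect satisfies
$$\Delta(y):=q_+(y)-q(y|z)=\mathcal Lq(y|\cdot)=O(\delta^{\min(\beta,2)}).\tag{1}$$

### 4.2 The acceptance test

If we accepted $y$ with probability $(1-\Delta(y)/q_+(y))/2$, accepted outcomes would have density exactly $q(\cdot|z)$. We replace the unknown ratio $\Delta/q_+$ by a random variable $W$. Only its mean has to be accurate, provided that $W$ rarely leaves $[-1,1]$.

For $\beta\le2$ we take $W=0$. The test then plays no role, and is kept only to have a single proof. For $\beta>2$, we build $W$ from local estimates of the function $q(y|\cdot)$, at a coarse level $i=0$ and a fine level $i=1$.

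**Partitions and fits.** At level $i$, partition $[0,1]^d$ into cubes $Q$ of side $\ell_i$, each $Q$ into $M^d$ equal subcubes, and $\mathcal Y$ into $D_i$ equal cubic cells $B$. For $y\in B$, let $\Pi(y,\cdot)$ be the kernel of the orthogonal projection of $L^2(B)$ onto polynomials of degree less than $\gamma$, extended by zero outside $B$.

Let $I$ be a set of transitions whose pairs lie in $Q$ and meet every subcube. We write $\mathrm{Fit}_I[v_l]$ for the weighted least-squares polynomial of degree less than $\beta$ fitted to the points $(z^l,v_l)$, $l\in I$. Each subcube has total weight $M^{-d}$, shared equally among its points.

**Local estimates.** One trial of the test uses $2J+1$ estimates at level 0 and two at level 1. For each of these estimates and each $Q$, we reserve $J$ *pools*, each containing $m_i$ transitions per subcube. Pools are disjoint from each other and from the transitions reserved for proposals.

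Suppose that the current trial is the $j$-th with query in $Q$ and proposal in $B$. Each estimate is computed as follows.

1. Take its $j$-th pool. Let $E$ be the union of the cells in which this pool has already been searched, and let $I$ be its *survivors*, the transitions with $y^l\notin E$. By construction $B\cap E=\emptyset$.
2. Search the pool in $B$: read which survivors have $y^l\in B$, and read those outcomes only.
3. Take a *block* $I'$ of transitions that belong to no pool and have never been read, $\lceil\log^2n\rceil$ per subcube. Return the polynomial
$$G=\mathrm{Fit}_I\big[\Pi(y,y^l)\big]\cdot\mathrm{Fit}_{I'}\big[\mathbf 1\{y^l\notin E\}\big].\tag{2}$$

A long trajectory returns many times to the same region, so pools must be reused, and earlier searches distort the law of the survivors. The second factor in (2) cancels this distortion.

**The variable $W$.** Every occurrence of $G$ below denotes a different estimate. Put $\hat\Delta_0=\mathcal LG$ at level 0, and put $\hat\Delta_1=\mathcal LG$ and $\hat q_1=\mathcal AG$ at level 1. Estimate $1/q_+(y)$ at level 0 by
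$$\hat s=\frac1L\sum_{j=0}^{J}\prod_{h=1}^{j}\Big(1-\frac{\mathcal AG^{(h)}}L\Big),$$
and construct $\hat s'$ in the same way from $J$ further estimates. Finally, set
$$W=\hat\Delta_1\hat s+\hat\Delta_0\,\hat s'\,(1-\hat q_1\hat s).\tag{3}$$
The second term is a Newton correction for the coarseness of $\hat s$. Figure 1 summarizes the procedure.

```
Answering a query z
  Repeat
    Propose an outcome y as in Section 4.1;
    If β ≤ 2, set W = 0; otherwise compute W by (3);
    Clip W to the interval [-1, 1];
    With probability (1 - W)/2, return y;
  end Repeat
```
FIG. 1 – The emulator. Two rarely triggered safeguards are added in Appendix A.

### 4.3 Analysis of the emulator

**The exponents.** For $b\in\{d_u,d\}$ and $\beta\le2$, define
$$\kappa(b)=\min\Big\{\frac{2\beta}{2\beta+b},\ \frac{2\beta}{d}\Big\}.$$
For $\beta>2$, define
$$\kappa(b)=\min\Big\{\frac{2\beta}{2\beta+b},\ \frac{4+(b+2)\theta}{4+b+2\theta},\ \frac{4+(d+2)\theta}{d}\Big\},\qquad \theta=\frac{2\beta-4}{d+2+\beta k/\gamma}.$$
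Here $b$ counts the coordinates in which queries can pile up. Start queries can all coincide, so $b=d$. Running queries have their states scattered by the system, so $b=d_u$. One always has $\kappa(d)<\kappa(d_u)<1$.

**What the emulator achieves.** We use the sparsity of Fonteneau et al. (2010) in the following form. The set $\mathcal P_n$ is *$A$-regular* if every open axis-parallel cube of side $An^{-1/d}$ inside $[-1,2]^d$ contains one of its points. The margin around $[0,1]^d$ ensures that every query is surrounded by data.

**Theorem 4.1 (Achievability).** *Let $\mathcal P_n$ be $A$-regular for a fixed $A$. If*
$$p\le\frac{n^{\kappa(d)}}{\log^{10}n}\qquad\text{and}\qquad pT\le\frac{n^{\kappa(d_u)}}{\log^{10}n},$$
*then the total variation error of the emulator tends to zero as $n\to\infty$, uniformly over $q\in\mathcal Q$, initial states and agents. In particular, $e_n(p,T)\to0$.*

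For example, a Monte Carlo confidence interval for the expected return, or for a quantile of the return, keeps its level up to $o(1)$ when computed from the emulated trajectories. The whole learning curve of an online algorithm has the right distribution, up to the same error.

**What no emulator can achieve.**

**Theorem 4.2 (Converse).** *Let $\mathcal P_n$ be any list of $n$ points of $\mathbb R^d$, and let $C_0=7+4\gamma/k$. If, for each $n$,*
$$p\ge n^{\kappa(d)}\log^{C_0}n\qquad\text{or}\qquad pT\ge n^{\kappa(d_u)}\log^{C_0}n,$$
*then $\liminf e_n(p,T)\ge1/2$. The bound holds for an initial state and a constant policy that are chosen from $\mathcal P_n$ and revealed to the emulator in advance.*

The converse covers learned generative models. It also covers methods that plan entire trajectories and steer them towards favourable data.

**Interpretation.** The exponent $2\beta/(2\beta+b)$ is already forced by the difficulty of estimating an expected reward. It equals $\kappa(b)$ if and only if
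$$\frac{d-b}{\beta}\le2\quad(\text{when }\beta\le2),\qquad\qquad\frac{d-b}{\beta}+\frac k\gamma\le2\quad(\text{when }\beta>2).$$
The terms with denominator $d$ come from the gaps between the pairs of the sample. The terms containing $\theta$ come from the shortage of negative weights. As $\gamma\to0$, the exponents for $\beta>2$ fall back to their values at $\beta=2$.

## 5 Illustration

The table gives the exponents for a scalar reward, $k=d_x+1$. The first four rows have the dimensions of the example of Fonteneau et al. (2010).

| $d_x$ | $d_u$ | $\beta$ | $\gamma$ | exponent for $p$ | exponent for $pT$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | any | 1/2 | 2/3 |
| 1 | 1 | 2 | any | 2/3 | 4/5 |
| 1 | 1 | 4 | 1/2 | 3/4 | 23/27 |
| 1 | 1 | 4 | 4 | 4/5 | 8/9 |
| 9 | 1 | 1 | any | 1/6 | 1/5 |
| 9 | 1 | 2 | any | 2/7 | 2/5 |
| 9 | 1 | 4 | 4 | 34/79 | 34/55 |

In the first row, the sample is worth about $n^{1/2}$ trajectories for any horizon up to $n^{1/6}$. Beyond that horizon, number and length trade off inversely, down to a single trajectory of length about $n^{2/3}$.

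## 6 Conclusions

For Hölder transition densities bounded above and below, and regular samples of independent transitions, we have determined up to logarithmic factors how much closed-loop experience a sample can replace. The optimal emulator remains a stitching method: unless it aborts, every outcome it returns was observed, and none is returned twice.

Several questions remain open. The powers of the logarithm in the two theorems do not match. The tuning uses $\beta$, $\gamma$ and $L$. It would also be useful to treat densities that vanish somewhere, and samples that do not extend beyond the region visited by the agent.

# Appendix

Throughout, $\Lambda=\log n$ and $n$ is large. The positive constants $c,C$ depend only on $d_x,d_u,k,\beta,\gamma,L,A$, and $o(\cdot)$ is uniform in everything else. We fix $b\in\{d_u,d\}$ and write $a=d-b$, $\kappa=\kappa(b)$ and $\sigma=\beta k/\gamma$.

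## A Proof of Theorem 4.1

We first fix the tuning and prove six lemmas. Two standard inequalities are used.

- *Chernoff.* If the conditional probabilities of a sequence of adapted events sum to at most $\mu$, then at least $t$ of them occur with probability at most $(e\mu/t)^t$.
- *Bernstein.* If the $X_l$ are independent and centred, with $|X_l|\le R$ and total variance $V$, then $\|\sum X_l\|_{\Lambda}\le C(\sqrt{\Lambda V}+\Lambda R)$, where $\|\cdot\|_\Lambda$ is the $L^\Lambda$ norm.

**Lemma A.1 (Exponents).** *There is $\xi\in(0,1/d]$ such that $\kappa\le1-b\xi$, and either $\kappa=1-b\xi$ or $\xi=1/d$, with the following properties. If $\beta\le2$, then $\kappa=2\beta\xi$. If $\beta>2$, put*
$$\sigma'=\max(\sigma,1/\xi-d),\qquad\zeta_0=\frac1{d+\sigma'},\qquad\zeta_1=\frac{1+2\xi}{d+2+\sigma'}.$$
*Then $\zeta_0\le\zeta_1\le\min(\xi,2\zeta_0)$ and $\kappa=4\xi+(2\beta-4)\zeta_1$. If moreover $\kappa<2\beta/(2\beta+b)$, then $\sigma'=\sigma$ and $\zeta_1<\xi$.*

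**Proof of Lemma A.1.** Let $F(t)=2\beta t$ if $\beta\le2$, and $F(t)=\min\{2\beta t,\ 4t+\theta(1+2t)\}$ otherwise. This function is continuous and strictly increasing, with $F(0)=0$. Let $t^*$ solve $F(t)=1-bt$, and put $\xi=\min(t^*,1/d)$.

Intersecting each line of $F$ with $1-bt$ shows that $F(t^*)$ is the minimum of all terms but the last in the definition of $\kappa$. The last term is $F(1/d)$; for $\beta>2$ this uses $(d+2)\theta<2\beta-4$. Hence
$$\kappa=F(\xi)=\max_{0\le t\le1/d}\min\{F(t),1-bt\}.$$
This proves the first claims. It also gives $\kappa(d)<\kappa(d_u)$, because $t^*<1/d$ when $b=d$.

Let $\beta>2$. If $(d+\sigma)\xi\le1$, then $\zeta_1=\xi$ and $F(\xi)=2\beta\xi$. In that case $\xi<1/d$, so $\kappa=1-b\xi=2\beta/(2\beta+b)$. If $(d+\sigma)\xi>1$, then $\sigma'=\sigma$, $\zeta_1<\xi$ and $F(\xi)=4\xi+(2\beta-4)\zeta_1$. In both cases
$$\zeta_1/\zeta_0=(d+\sigma')\zeta_1=1+2(\xi-\zeta_1)\in[1,2],\tag{4}$$
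since $\xi\le1/2$. ∎

**Tuning.** We take $b=d$ for start queries and $b=d_u$ for running queries. Put
$$\nu=n/\Lambda^8,\qquad J=\lceil2L^2(\beta+1)\Lambda\rceil,\qquad\delta=1/\lfloor\nu^{\xi}\rfloor .$$
For $\beta>2$, also put
$$\ell_i=1/\lfloor\nu^{\zeta_i}\rfloor,\qquad K_0=1,\qquad K_1=(\ell_1/\delta)^2,\qquad m_i=\lceil\Lambda^5\nu\ell_i^d\rceil .$$
Let $D_i$ be the least $k$-th power of an integer that is at least $\Lambda^3\nu\ell_i^dK_i$. The constant $M$ is chosen in Lemma A.5.

By the definition of $\zeta_0$ and by (4), $\nu\ell_i^dK_i\asymp\ell_i^{-\sigma'}$. With Lemma A.1 this gives
$$\delta\le\ell_1\le\ell_0,\qquad\ell_0^2\le C\ell_1,\qquad D_i^{-\gamma/k}\le C\ell_i^\beta,\qquad\delta^2\ell_1^{\beta-2}\le C\nu^{-\kappa/2}.\tag{5}$$
For every $\beta$, we have $\nu\delta^d\ge1$. By hypothesis, the number $N$ of queries of the kind considered satisfies
$$N\le\nu^\kappa/\Lambda^2\le\nu\delta^b/\Lambda^2.\tag{6}$$

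**Safeguards.** For each scale $\rho\in\{\delta,\ell_0,\ell_1\}$ in use, partition $[0,1]^d$ into cubes of side $\rho$. The emulator *aborts*, and answers arbitrarily from then on, in two cases:

- a query would raise the number of queries of its kind in one of these cubes above $\Lambda\nu\rho^d$;
- a query suffers $J$ rejections.

Each such cube therefore sees at most $C\Lambda^2\nu\rho^d$ trials of the kind considered.

The test *breaks down* once some pair $(Q,B)$ has been met $J$ times, or some pool has lost more than half of its transitions in a subcube. Later trials use $W=0$ and search no pool.

**Lemma A.2 (Supply).** *The sample can be divided so that all required proposals, pools and blocks are available.*

**Proof of Lemma A.2.** Pack $[-1,2]^d$ with a lattice of cubes of side $An^{-1/d}$, and select one pair in the interior of each. Divide the selected transitions into six parts, according to the first lattice coordinate modulo 6. Each kind of query receives three parts: one for proposals and one for each level.

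Since $\delta n^{1/d}\to\infty$, every cube of side $\rho\ge\delta/M$ inside $[-1,2]^d$ has at least $c\Lambda^8\nu\rho^d$ pairs of each part in its interior.

Proposal transitions within sup-distance $\delta$ of a query can only have been used by queries within sup-distance $2\delta$ of it. These account for at most $C\Lambda^2\nu\delta^d$ trials. At level $i$, each subcube must supply at most $CJ^2m_i\le C\Lambda^7\nu\ell_i^d$ transitions for pools and $C\Lambda^5\nu\ell_i^d$ for blocks. All these demands are of smaller order than the supply. ∎

By *the past* we mean everything that has been read or drawn so far.

**Lemma A.3 (Law of the unread outcomes).** *Given the past, the outcomes whose values have not been read are independent. An untouched transition has density $q(\cdot|z^l)$. A survivor of a pool searched in $E$ has density $q(\cdot|z^l)\mathbf 1_{E^c}/\pi_E(z^l)$, where $\pi_E(z)=\int_{E^c}q(y|z)\,dy$. Moreover, $\pi_E\ge1/2$.*

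**Proof of Lemma A.3.** Break the run into elementary readings. Each selects an index $l$ and a set $B$, using the past and independent randomness. It reveals whether $y^l\in B$ and, if so, the value of $y^l$. Proposals and blocks correspond to $B=\mathcal Y$. Conditioning a product law on such an observation changes only its $l$-th factor, in the stated way. The first claims follow by induction.

The set $E$ consists of at most $C\Lambda^2\nu\ell_i^d$ cells. Its volume is thus at most $C/\Lambda$, and $\pi_E\ge1-CL/\Lambda\ge1/2$. ∎

Call *ideal* the process in which each trial is rejected with probability $1/2$, and otherwise returns a fresh draw from $q(\cdot|z)$. Without the abort rule, its record has the law of the real record.

**Lemma A.4 (Safeguards).** *The ideal process aborts with probability $o(1)$. The emulator's test breaks down with probability at most $n^{-3}$.*

**Proof of Lemma A.4.** In the ideal process, some query suffers $J$ rejections with probability at most $pT2^{-J}=o(1)$. Start queries never overload a cube, by (6). The state of a running query has conditional density at most $L$. For a cube of side $\rho\ge\delta$, Chernoff's inequality therefore applies to the event that the state falls in the cube's projection, with
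$$\mu=LN\rho^a\le L\nu\rho^d/\Lambda^2,\qquad t=\Lambda\nu\rho^d\ge\Lambda .$$

In the emulator, a proposal falls in a given cell with conditional probability at most $L/D_i$. For a pair $(Q,B)$, we can thus take $\mu=C/\Lambda$ and $t=J$. By Lemma A.3, a search removes a given survivor with conditional probability at most $2L/D_i$. For a pool and a subcube, we can thus take $\mu=Cm_i/\Lambda$ and $t=m_i/2$.

Each of these three bounds is at most $(C/\Lambda)^\Lambda$, which is smaller than any power of $1/n$. There are only polynomially many cubes, cells and pools. ∎

For the next two lemmas, consider a trial before breakdown, and condition on the past and on the proposal $y$. For the cube $Q$ of side $\ell=\ell_i$ that contains the query, let $|g|_Q$ be the supremum of $|g|$ on the concentric cube of side $3\ell$.

On polynomials of degree at most $2\beta$, this norm is equivalent to the largest coefficient in rescaled coordinates. The second derivatives of such a polynomial $P$ on the larger cube are therefore at most $C|P|_Q/\ell^2$, and
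$$|\mathcal AP|\le|P|_Q,\qquad|\mathcal LP|\le C(\delta/\ell)^2|P|_Q.\tag{7}$$

**Lemma A.5 (Local estimates).** *Let $\beta>2$. The estimates of the trial are independent, and at level $i$,*
$$|\mathbb EG-q(y|\cdot)|_Q\le C\ell_i^\beta,\qquad|\mathbb E\mathcal LG-\Delta(y)|\le C\delta^2\ell_i^{\beta-2},\qquad\big\||G-\mathbb EG|_Q\big\|_\Lambda\le CK_i\Lambda^{-1/2}.$$

**Proof of Lemma A.5.** Independence, including that of the two factors in (2), follows from Lemma A.3.

Rescale $Q$ to the unit cube. The weighted Gram matrix of the monomials is a Riemann sum of mesh $1/M$ for their positive definite Gram matrix under Lebesgue measure. For a large constant $M$, its inverse is uniformly bounded. Hence
$$\mathrm{Fit}_I[v_l]=\sum_lw_lv_lP_l,$$
where the $w_l$ are the weights and the $P_l$ are polynomials, independent of the values $v_l$, with $|P_l|_Q\le C$. The fit reproduces polynomials of degree less than $\beta$. By Taylor's theorem, if $g$ has Hölder norm of order $\beta$ at most $C$ and $|v_l-g(z^l)|\le C\ell^\beta$, then
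$$|\mathrm{Fit}_I[v_l]-g|_Q\le C\ell^\beta.\tag{8}$$

We have $|\Pi(y,\cdot)|\le CD_i\mathbf 1_B$, and $\Pi$ reproduces polynomials of degree less than $\gamma$. Since $B\cap E=\emptyset$, every survivor satisfies
$$\mathbb E\,\Pi(y,y^l)=q(y|z^l)/\pi_E(z^l)+O(D_i^{-\gamma/k}).$$
Every transition of the block satisfies $\mathbb E\,\mathbf 1\{y^l\notin E\}=\pi_E(z^l)$. Both $\pi_E$ and $q(y|\cdot)/\pi_E$ have bounded Hölder norms of order $\beta$, because $\pi_E\ge1/2$. By (5) and (8), the means of the two factors in (2) are within $C\ell^\beta$ of these two functions. Multiplying gives the first inequality.

Let $P$ be the Taylor polynomial of $q(y|\cdot)$ at $z$, of degree $\lceil\beta\rceil-1$. Then $|\mathbb EG-P|_Q\le C\ell^\beta$ and $|\mathcal L(P-q(y|\cdot))|\le C\delta^\beta$. The second inequality follows from (7) and $\delta\le\ell$.

Before breakdown, $w_l\le C/m_i$. Each coefficient of the first factor is thus a sum of independent terms bounded by $CD_i/m_i$, with total variance at most $CD_i/m_i$. Since $\Lambda D_i/m_i\le CK_i/\Lambda$, Bernstein's inequality bounds the $L^\Lambda$ norm of the centred first factor by $CK_i\Lambda^{-1/2}$. It bounds that of the centred second factor by $C\Lambda^{-1/2}$. The factors are independent and have bounded means, which gives the third inequality. ∎

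**Lemma A.6 (One trial).** *Let $\overline W$ be $W$ clipped to $[-1,1]$. Then*
$$\big|q_+(y)(1-\mathbb E\overline W)-q(y|z)\big|\le C\nu^{-\kappa/2}.$$

**Proof of Lemma A.6.** For $\beta\le2$, this is (1). Let $\beta>2$, and omit the argument $y$.

*The reciprocal.* We have $0\le1-q_+/L\le1-L^{-2}$. By Lemma A.5, each factor $1-\mathcal AG/L$ in $\hat s$ has $L^\Lambda$ norm at most $\varrho=1-1/(2L^2)$, and its mean is within $C\ell_0^\beta$ of $1-q_+/L$. By independence, $\|\hat s\|_\Lambda\le C$. Comparing with $1/q_+=L^{-1}\sum_{j\ge0}(1-q_+/L)^j$ gives
$$|\mathbb E\hat s-1/q_+|\le C\ell_0^\beta\sum_{j\ge1} j\varrho^{j-1}+C\varrho^J\le C\ell_0^\beta .$$
The same bounds hold for $\hat s'$.

*Clipping.* Lemma A.5, with (1) and (7), gives
$$\|\hat\Delta_1\|_\Lambda=o(1),\qquad\|\hat q_1\|_\Lambda\le CK_1,\qquad\|\hat\Delta_0\|_\Lambda\le C\delta^2+C\Lambda^{-1/2}(\delta/\ell_0)^2=o(1/K_1).$$
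Each monomial in (3) is a product of independent factors, so $\|W\|_\Lambda\le1/e$ for large $n$. Consequently,
$$|\mathbb E\overline W-\mathbb EW|\le\mathbb E|W|^\Lambda\le1/n .$$

*The mean.* Denote the means of $\hat\Delta_0,\hat\Delta_1,\hat q_1,\hat s,\hat s'$ by the same letters without hats. Then $\mathbb EW=\Delta_1s+\Delta_0s'(1-q_1s)$. Expanding both sides verifies the identity
$$\Delta-q_+\mathbb EW=(\Delta-\Delta_1)q_+s+(\Delta-q_+s'\Delta_0)(1-q_+s)+q_+\Delta_0ss'(q_1-q_+).$$
The three terms are bounded in absolute value by $C\delta^2\ell_1^{\beta-2}$, $C\delta^2\ell_0^{2\beta-2}$ and $C\delta^2\ell_1^\beta$. By (5), each is at most $C\nu^{-\kappa/2}$. ∎

**Proof of Theorem 4.1.** By conditioning on the agent's randomness, we may assume that it is deterministic. Let $O_j$ be the result of the $j$-th trial: the accepted outcome, or a rejection symbol. After the end of the run or an abort, pad the sequence $O$ with a dummy symbol to length $pTJ$. The queries and the decision to abort are functions of the earlier results. So is the record, when there is no abort.

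Given the past, an ideal trial accepts an outcome with sub-density $q(y|z)/2\ge1/(2L)$. Before breakdown, the emulator's sub-density differs from this by at most $C\nu^{-\kappa/2}$, by Lemma A.6. The $\chi^2$ divergence between the two laws of $O_j$ is then at most $C\nu^{-\kappa}$, and so is their Kullback–Leibler divergence. After breakdown, these divergences are at most $C$.

The ideal conditional law depends on the past only through $O_1,\dots,O_{j-1}$. The chain rule, convexity, Lemma A.4 and (6) therefore give
$$\mathrm{KL}(\text{emulated }O\,\|\,\text{ideal }O)\le CJ\big(p\,\nu^{-\kappa(d)}+pT\,\nu^{-\kappa(d_u)}+pT\,n^{-3}\big)\le C/\Lambda .$$
By Pinsker's inequality, the two laws of $O$ are $o(1)$ apart in total variation. By Lemma A.4, both processes then abort with probability $o(1)$. The theorem follows. ∎

## B Proof of Theorem 4.2

If the first hypothesis of the theorem holds, take $b=d$ and call the first transition of each trajectory *tested*. Otherwise $T\ge2$, because $\kappa(d)<\kappa(d_u)$. In that case take $b=d_u$, and call all the other transitions tested. In both cases we keep only the first
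$$N=\lfloor n^\kappa\Lambda^{C_0}/2\rfloor$$
tested transitions, and denote them by $(z_i,y_i)$.

Write $z_\sharp$ for the last $b$ coordinates of $z$. A vector $v\in[0,1]^b$ specifies a constant policy if $b=d_u$, in which case $x_0$ is arbitrary. It specifies an initial state and a constant policy if $b=d$. Tested queries then have the form $z_i=(x_i,v)$ with $x_i\in[0,1]^a$. For $a=0$, this cube is a single point of volume one.

Given $v$, any emulator is a Markov kernel from $(y^1,\dots,y^n)$ to records, and this kernel does not depend on $q$. We shall use that, for every $\rho>0$,
$$\int_{[0,1]^b}\#\{l:|z^l_\sharp-v|_\infty\le\rho\}\,dv\le n(2\rho)^b.\tag{9}$$

**Lemma B.1 (Two-point bounds).** *The theorem holds if $\kappa=2\beta/(2\beta+b)$ or $\kappa=2\beta/d$.*

**Proof of Lemma B.1.** Let $r$ be the reward coordinate of $y$. Compare $q_0=1$ with $q_1=1+g(z)(2r-1)$, where $g\ge0$ is a sum of disjointly supported smooth bumps of width $\rho$ and height $c\rho^\beta$. For small $c$, both densities lie in $\mathcal Q$.

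In the first case, take $\rho=(n\Lambda)^{-1/(2\beta+b)}$. Choose $v$ for which the count in (9) is at most $n(2\rho)^b$, and let $g$ be a single bump in the variable $z_\sharp$, centred at $v$. The Kullback–Leibler divergence between the two laws of the sample is at most $\sum_lg(z^l)^2\le C/\Lambda$.

In the second case, partition $[0,1]^d$ into cubes of side $\rho=1/\lceil(2n)^{1/d}\rceil$. At least half of them have no point of $\mathcal P_n$ in their interior. Put a bump in each of these. The two laws of the sample coincide, and $\int g\ge c\rho^\beta$.

In both cases, $v$ can be taken so that $\bar g=\int g(x,v)\,dx\ge c\rho^\beta$, and then $N\bar g^2\to\infty$. Under both systems, each next state is uniform and independent of the reward and of the past. The tested pairs $(x_i,r_i)$ are therefore i.i.d. The statistic $\sum_i(2r_i-1)$ has variance at most $N$, and has mean $0$ under $q_0$ and $N\bar g/3$ under $q_1$.

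The two real records are thus $1-o(1)$ apart in total variation, while the two emulated records are $o(1)$ apart. By the triangle inequality, one of the two errors is at least $1/2-o(1)$. ∎

It remains to treat the case $\beta>2$ and $\kappa<2\beta/(2\beta+b)$. We build a random system whose real records are correlated with a hidden parameter in a way that the sample cannot account for.

**Scales.** With $\xi$ and $\zeta_1<\xi$ from Lemma A.1, we now put
$$\delta=n^{-\xi}/32,\qquad\ell=1/\lfloor n^{\zeta_1}\rfloor,\qquad\eta=\delta/\ell,\qquad\varepsilon=\ell^\beta\Lambda^{-2-2\gamma/k},\qquad\mu=\varepsilon\eta^2 .$$
Let $D$ be the least $k$-th power of an integer that is at least $\Lambda^2n\ell^d/\eta^2$. Then
$$D\asymp\Lambda^2\ell^{-\sigma},\qquad N\mu^2\asymp\Lambda^3,\qquad D\eta^4\ge c\Lambda^2,\qquad N\ell^a\le D.\tag{10}$$
The first relation follows from (4), and the second from $\kappa=4\xi+(2\beta-4)\zeta_1$. The third holds because $n\ell^d\eta^2\ge n\delta^d\ge c$, as $d\ge2$. The fourth holds because $D\ell^{-a}\ge n\delta^b/\eta^2\ge cn^\kappa/\eta^2$, and $1/\eta$ grows like a power of $n$.

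**Choice of the policy.** By (9), Fubini's theorem and Markov's inequality, some $v\in[0,1]^b$ satisfies all of the following.

1. At most $4n\ell^b$ pairs have $|z^l_\sharp-v|_\infty\le\ell/2$.
2. At most $4n(2\delta)^b$ pairs have $|z^l_\sharp-v|_\infty\le\delta$.
3. The set of $x\in[0,1]^a$ for which $(x,v)$ is within Euclidean distance $\delta$ of $\mathcal P_n$ has volume at most $4n(2\delta)^d$.

Partition $[0,1]^a\times(v+[-\ell/2,\ell/2]^b)$ into $\ell^{-a}$ cubes $Q$ of side $\ell$. Call $Q$ *crowded* if it contains more than $16n\ell^d$ pairs. By item 1, at most a quarter of the cubes are crowded.

Let $\varphi_Q$ be the rescaled copy of a fixed smooth bump, with values in $[0,1]$ and support in the interior of $Q$. We choose the bump equal to one on a concentric cube that has three quarters of the volume of $Q$.

Let $X^*$ be the set of $x$ such that $(x,v)$ lies in an uncrowded cube $Q$ and $\varphi_Q(x,v)=1$. If $\xi=1/d$, also remove from $X^*$ the set in item 3, whose volume is then at most $1/4$. In all cases, $X^*$ has volume at least $1/4$.

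Call a transition of the sample *near* if its pair is within distance $\delta$ of some point of $X^*\times\{v\}$. If $\xi=1/d$, there are none. Otherwise $\kappa=1-b\xi$, and by item 2 there are at most $Cn^\kappa$.

**The family of systems.** For $z\in Q$, let $\hat z=(z-z_Q)/\ell$, where $z_Q$ is the centre of $Q$. Define two bounded vectors of $\mathbb R^{d+2}$ by
$$U(z)=(1,\ \hat z,\ |\hat z|^2),\qquad H(z)=(\eta^2-|\hat z|^2,\ 2\hat z,\ -1).$$
For $z,z'$ in the same cube,
$$\langle H(z),U(z')\rangle=\eta^2-|z-z'|^2/\ell^2.\tag{11}$$
This quantity equals $\eta^2$ at $z'=z$, and is nonpositive when $|z-z'|\ge\delta$.

Partition $\mathcal Y$ into $D$ equal cubic cells $B_j$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $(0,1)^k$. Let $\psi_j$ be its rescaled copy on $B_j$, and let $e_j=\psi_j-\int\psi_j$. For $\omega=(\omega_{Qj})$ with $\omega_{Qj}\in\mathbb R^{d+2}$, put
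$$q_\omega(y|z)=1+\varepsilon\sum_{Q,j}\varphi_Q(z)\,\langle\omega_{Qj},U(z)\rangle\,e_j(y).$$
If $|\omega|_\infty\le2\Lambda$, the perturbation has Hölder norm at most $C\varepsilon\Lambda\ell^{-\beta}$ in $z$, and at most $C\varepsilon\Lambda D^{\gamma/k}$ in $y$. Both bounds are $o(1)$, by (10). Hence $q_\omega\in\mathcal Q$ and $1/2\le q_\omega\le3/2$.

Give $\omega$ the standard Gaussian density $\phi$. With $\bar\omega_Q=D^{-1}\sum_j\omega_{Qj}$, define
$$\Gamma_Q=\int\Big(\sum_j\omega_{Qj}e_j\Big)\Big(\sum_j\omega_{Qj}e_j\Big)^{\!\top}dy=\frac{\|\psi\|_2^2}{D}\sum_j\omega_{Qj}\omega_{Qj}^\top-\|\psi\|_1^2\,\bar\omega_Q\bar\omega_Q^\top .$$
Call $\omega$ *typical* if $|\omega|_\infty\le\Lambda$ and $\big\|\Gamma_Q-\|\psi\|_2^2\,\mathrm{Id}\big\|\le C_1\sqrt{\Lambda/D}$ for every $Q$. There are polynomially many coordinates, and $D\ge\Lambda$. Gaussian and chi-square tail bounds thus show that $\omega$ is typical with probability $1-o(1)$, for a large constant $C_1$.

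**The test.** From a record, compute
$$V_{Qj}=\sum_{i:\ x_i\in X^*,\ z_i\in Q}H(z_i)\,e_j(y_i),\qquad N_{Qj}=\#\{i:z_i\in Q,\ y_i\in B_j\}.$$
We have $|V_{Qj}|\le C(N_{Qj}+D^{-1}\sum_{j'}N_{Qj'})$. By the Cauchy–Schwarz inequality,
$$|V|^2\le C\sum_{Q,j}N_{Qj}^2.\tag{12}$$
With $c_1=\|\psi\|_2^2/64$, let $\mathcal T_\omega$ be the set of records such that
$$\langle\omega,V\rangle\ge c_1N\mu\qquad\text{and}\qquad\sum_{Q,j}N_{Qj}^2\le\Lambda N .$$

**Lemma B.2 (Real records pass).** *Uniformly over typical $\omega$, the real record under $q_\omega$ lies in $\mathcal T_\omega$ with probability $1-o(1)$.*

**Proof of Lemma B.2.** Write $\langle\omega,V\rangle=\sum_iS_i$, where $S_i$ is the contribution of the $i$-th tested transition. Then $|S_i|\le C\Lambda$, and $S_i=0$ unless $x_i\in X^*$.

Suppose that $x_i\in X^*$ and $z_i\in Q$. The conditional mean of $S_i$, given everything that precedes $y_i$, is
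$$\varepsilon H(z_i)^\top\Gamma_QU(z_i)=\varepsilon\big(\|\psi\|_2^2\,\eta^2+O(\sqrt{\Lambda/D})\big)\ge\|\psi\|_2^2\,\mu/2 .$$
Here we used (11) and the third relation in (10).

Given the earlier states, $x_i\in X^*$ has probability at least $1/8$. With probability $1-o(1)$, this event therefore occurs for at least $N/16$ indices. The conditional means then sum to at least $2c_1N\mu$. The remainder is a martingale with variance at most $C\Lambda^2N=o(N^2\mu^2)$. This proves the first condition.

For $i'\ge i+2$, the state $x_{i'}$ and the outcome $y_{i'}$ are generated after transition $i$. The two transitions thus share both their cube and their cell with probability at most $C\ell^a/D$. By (10),
$$\mathbb E\sum N_{Qj}^2\le3N+CN^2\ell^a/D\le CN .$$
Markov's inequality gives the second condition. ∎

**Lemma B.3 (Emulated records fail).** *For every emulator, there is a typical $\omega$ such that, under $q_\omega$, the emulated record lies in $\mathcal T_\omega$ with probability $o(1)$, uniformly over emulators.*

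**Proof of Lemma B.3.** For uncrowded $Q$, let $n_{Qj}$ be the number of near transitions of the sample with $z^l\in Q$ and $y^l\in B_j$. For crowded $Q$, put $n_{Qj}=0$. An uncrowded cube contains at most $D$ pairs, so $\mathbb E\sum n_{Qj}^2\le Cn^\kappa$. For every typical $\omega$, with probability $1-o(1)$,
$$\sum n_{Qj}^2\le\Lambda n^\kappa.\tag{13}$$

Let $\mathcal E$ be the set of triples ($\omega$, sample, record) such that $\omega$ is typical, (13) holds, and the record lies in $\mathcal T_\omega$. It suffices to show that $\mathcal E$ has probability $o(1)$, since averaging over $\omega$ then gives the lemma.

Define
$$f(\omega)=\phi(\omega)\prod_lq_\omega(y^l|z^l)$$
for $|\omega|_\infty\le2\Lambda$, and $f(\omega)=0$ otherwise. Put $\tau=(\Lambda N)^{-1/2}$ and $\omega'=\omega-\tau V$. We compare $f(\omega)$ and $f(\omega')$ on $\mathcal E$.

By (12), $|\tau V|\le C$. Hence $|\omega'|_\infty\le2\Lambda$, and
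$$\log\frac{\phi(\omega')}{\phi(\omega)}=\tau\langle\omega,V\rangle-\frac{\tau^2|V|^2}2\ge c_1\tau N\mu-C.\tag{14}$$

For the likelihood, let $Q_i$ be the cube that contains $z_i$. By (11),
$$(q_\omega-q_{\omega'})(y^l|z^l)=\tau\varepsilon\sum_{i:\,x_i\in X^*}\varphi_{Q_i}(z^l)\Big(\eta^2-\frac{|z_i-z^l|^2}{\ell^2}\Big)\sum_je_j(y_i)e_j(y^l).$$
The last sum differs by at most $2/D$ from $\sum_j\psi_j(y_i)\psi_j(y^l)$. The latter lies in $[0,1]$, and vanishes unless $y_i$ and $y^l$ share a cell. The term of index $i$ is therefore at most
$$\mathbf 1\{z^l\in Q_i\}\Big(\eta^2\,\mathbf 1\{l\text{ is near, and }y_i,y^l\text{ share a cell}\}+C/D\Big).$$

Since $q_{\omega'}\ge1/2$, we have $\log(q_\omega/q_{\omega'})\le2(q_\omega-q_{\omega'})_+$. The cubes $Q_i$ that occur are uncrowded. Summing over $l$ and using the Cauchy–Schwarz inequality gives
$$\sum_l\log\frac{q_\omega(y^l|z^l)}{q_{\omega'}(y^l|z^l)}\le2\tau\varepsilon\Big(\eta^2\sum_{Q,j}N_{Qj}n_{Qj}+\frac{CNn\ell^d}{D}\Big)\le C\tau N\mu\Big(\Lambda\sqrt{\frac{n^\kappa}N}+\frac1{\Lambda^2}\Big).$$
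The right-hand side is $o(\tau N\mu)$. By (10), $\tau N\mu\asymp\Lambda$. Combining with (14), we obtain on $\mathcal E$
$$f(\omega)\le e^{-c\Lambda}f(\omega-\tau V).$$

The probability of $\mathcal E$ is the integral of $f(\omega)\mathbf 1_{\mathcal E}$ with respect to $d\omega\,dy^1\cdots dy^n$ and the emulator's kernel. For a fixed sample and record, $V$ is fixed, so $\omega\mapsto\omega-\tau V$ is a translation. The kernel does not depend on $\omega$. Integrating over $\omega$ first shows that the integral of $f(\omega-\tau V)$ equals that of $f(\omega)$, which is at most one. Hence $\mathcal E$ has probability at most $e^{-c\Lambda}$. ∎

**Proof of Theorem 4.2.** If $\beta\le2$, or if $\kappa=2\beta/(2\beta+b)$, apply Lemma B.1. Otherwise, Lemmas B.2 and B.3 provide, for every emulator, a system in $\mathcal Q$ on which its error is $1-o(1)$. In each case $v$ was chosen from $\mathcal P_n$ without reference to the emulator, and the emulator was allowed to depend on $v$. ∎
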